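# Minimax estimation of nonstationary spatial covariances when the characteristic width is fixed

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We consider a zero-mean Gaussian process on $\mathbb R^d$ that has a spatial (evolutionary) spectral representation. It is observed once, on a grid of spacing $\Delta\le1$ in a cube of side $L$. As proposed by Fuentes, the characteristic width does not grow with the sample: it is only assumed to be at least some fixed $B\ge1$. We also assume that the amplitudes are bounded, that the spectrum has an integrable power-law envelope, and that the covariance and its gradient decay at least like distance to the power $-\gamma$, with $\gamma>d$. The loss is the integrated squared error of the covariance per unit volume, or equivalently that of the Wigner–Ville spectrum.

For fixed $B$ and $L\ge B^{2+2/d}$ we determine the minimax risk up to constants, in every dimension. In the plane it is
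$$L^{-(\gamma-1)/(2\gamma-1)}+\Delta^2 .$$
Uniformly consistent estimation is therefore possible without rescaling the process. It is impossible for estimates quadratic in the data, such as smoothed spatial periodograms. It is also impossible for the variance at a given location, or when the width condition is relaxed to a bound on the gradient of the amplitudes. A uniform bound on the total variation of the Fourier transforms of the amplitudes doubles the exponent of $L$ in the plane, up to a logarithmic factor.

Key words: Aliasing, characteristic width, evolutionary spectrum, minimax risk, periodogram, shrinking asymptotics.

## 1 Introduction

Priestley (1965) represents a nonstationary process as a superposition of waves whose amplitudes vary slowly. The speed of this variation is measured by the characteristic width $B_Z$, usually read as the size of a region of approximate stationarity. Most asymptotic theory lets such regions grow with the sample, by the rescaling of Dahlhaus (1997). Fuentes (n.d.) objects that for spatial data they are geographic features, which additional observations cannot change. She keeps $B_Z$ fixed and uses *shrinking asymptotics*, in which the region grows while the grid is refined. Her Theorem 1 approximates the moments of a smoothed spatial periodogram, with an error $O(B_g/B_Z)$, where $B_g$ is the width of the filter. For fixed $B_Z$ this term vanishes only if the filter shrinks, and then frequency resolution is lost. We ask how much better any estimate can do in her framework.

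Existing results do not answer the question. The risk bounds of Neumann and von Sachs (1997) and the asymptotic equivalence of Butucea, Meister and Rohde (2024) concern rescaled processes. The multitaper bound of Xiang, Ding and Tarokh (2019) is stated for Priestley's class, but retains the term $B_g/B_Z$. Without rescaling, consistency is known under special structure, such as spectral mass on lines (Lii and Rosenblatt, 2002) or a known modulating function (Guillaumin et al., 2017). Closest in spirit to our work are Hindberg and Olhede (2008) and Olhede (2011), who threshold or shrink the empirical ambiguity function under sparsity assumptions. For Priestley's framework itself, Dahlhaus (2012, Section 1) expresses the view that asymptotic analysis is impossible or of no applied meaning.

We show that, under boundedness and short memory assumptions, the whole covariance of a Gaussian process of fixed characteristic width can be estimated consistently in mean square from one realization. We give matching upper and lower bounds for the rate. Among the grids that we consider, shrinking asymptotics is both necessary and sufficient for uniform consistency. No quadratic estimate is uniformly consistent, whatever its filters and windows.

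The reciprocal of the characteristic width is the Fourier moment used by Barron (1993) in approximation theory. Entropies and regression rates for a single function with a bounded Fourier moment are known; see Siegel and Xu (2021) and Ma and Yang (2026). The weakness of linear methods on $\ell_1$ bodies is also classical (Donoho, Liu and MacGibbon, 1990). A covariance, however, is an integral of products of arbitrarily many such functions, and this changes the answer. Rescaling the regression rate would suggest the planar exponent $2/3$ for large $\gamma$, whereas the true exponent never reaches $1/2$.

Section 2 defines the class and shows that it contains certain sums of modulated stationary processes. Section 3 gives the minimax rates, and Section 4 the impossibility results. Section 5 applies the rates to design and testing, and Section 6 lists some limitations. All proofs are in the Appendix.

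## 2 Representation of the process

### 2.1 Spatial spectra and characteristic width

Let $Z$ be a real zero-mean Gaussian process on $\mathbb R^d$ with covariance
$$C(x,y)=\int_{\mathbb R^d}e^{i(x-y)^T\omega}\,\phi_x(\omega)\overline{\phi_y(\omega)}\,h(\omega)\,d\omega, \tag{1}$$
where the complex amplitude $\phi$ is jointly measurable. The spatial spectral density is $f_x(\omega)=|\phi_x(\omega)|^2h(\omega)$.

For $a(x)=\int e^{ix^T\theta}dH(\theta)$, with $H$ a finite complex measure, write
$$[a]_0=\int|dH(\theta)|,\qquad [a]_1=\int|\theta|\,|dH(\theta)| .$$
Let $\phi(\omega)$ denote the function $x\mapsto\phi_x(\omega)$, and let $H_\omega$ be its measure. The characteristic width of the representation is $1/\sup_\omega[\phi(\omega)]_1$.

Fix $M\ge3$, $\tau>d$ and $\gamma>d$. For $B\ge1$, let $\mathcal C_B$ be the set of covariances having a representation (1) such that:

**A.1** $\phi_0(\omega)=1$, $\ |\phi_x(\omega)|\le M$ and $0\le h(\omega)\le M(1+|\omega|)^{-\tau}$.

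**A.2** $C$ is Lipschitz, and $|C(x,y)|+|\nabla C(x,y)|\le M(1+|x-y|)^{-\gamma}$ almost everywhere.

**A.3** $[\phi(\omega)]_1\le1/B$ for all $\omega$.

Conditions A.1 and A.2 are counterparts of Fuentes' assumptions on spectral decay and short memory. They differ from hers in that the amplitudes are bounded and that A.2 concerns the true covariance and its gradient. For suitable $M$ and $\tau$, the class includes any given Matérn covariance of smoothness at least $1/2$. The class does not depend on the region or on the grid.

Priestley also requires $|dH_\omega|$ to be largest at the origin. Fuentes proposes instead, in her equation (9), that $[\phi(\omega)]_0^2$ be integrable against the spectral measure. Our upper bound for $\mathcal C_B$ uses neither condition, and every covariance in our lower bounds satisfies both. Either condition may thus be added without affecting the results.

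The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,M,\tau,\gamma$.

### 2.2 Relation to sums of stationary processes

Weighted sums of independent stationary processes were studied by Battaglia (1979) and Fuentes (2001). Their natural spectral integrand does not factor into a function of $x$ and a function of $y$. For this reason Fuentes (n.d., Section 2.2) regards her model of this type as irreducible to (1). The next result shows that a wide family of such sums does have the form (1). They will be our least favorable processes.

**Proposition 1**

*Let $C_0$ be a real stationary covariance with positive spectral density $h$. Let $k_\nu$ be finitely many real stationary covariances whose spectral densities satisfy $\sum_\nu p_\nu\le h$. Let $a_\nu$ be real functions with $a_\nu(0)=0$, $\sup|a_\nu|\le1/20$ and $[a_\nu]_0+[a_\nu]_1<\infty$. Then, for every $\eta>0$,*
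$$C(x,y)=C_0(x-y)+\sum_\nu a_\nu(x)a_\nu(y)k_\nu(x-y) \tag{2}$$
*has a representation (1) with the same $h$, with $\phi_0=1$ and $|\phi|\le3$, and with*
$$\begin{gathered}
[\phi(\omega)]_0\le\tfrac{13}{5}+3\max_\nu[a_\nu]_0,\qquad [\phi(\omega)]_1\le3\max_\nu[a_\nu]_1+\eta,\\
|\nabla_x\phi_x(\omega)|\le3\max_\nu\sup|\nabla a_\nu|+\eta .
\end{gathered} \tag{3}$$
*Moreover, the atom of $H_\omega$ of largest modulus is at the origin.*

## 3 Estimating the covariance

### 3.1 Observations and loss

Let $D=[0,L]^d$, where $L=n\Delta\ge1$ and $\Delta\le1$. We observe $Z$ at the $N=n^d$ sites $\Delta\{1,\dots,n\}^d$. For a kernel $F$ and a class $\mathcal C$, define
$$\|F\|^2=L^{-d}\int_D\int_DF(x,y)^2\,dx\,dy,\qquad \mathcal R(\mathcal C)=\inf_{\hat C}\sup_{C\in\mathcal C}E\|\hat C-C\|^2 . \tag{4}$$

The density $f_x$ depends on the representation chosen in (1). A spatial spectrum that depends only on the law of the process is the Wigner–Ville spectrum (Martin and Flandrin, 1985),
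$$S_x(\omega)=(2\pi)^{-d}\int (C1_{D\times D})(x+u/2,\,x-u/2)\,e^{-iu^T\omega}du .$$
If $\hat S$ is obtained from $\hat C$ in the same way, Plancherel's theorem gives
$$\|\hat C-C\|^2=(2\pi)^dL^{-d}\int_D\int_{\mathbb R^d}|\hat S_x(\omega)-S_x(\omega)|^2\,d\omega\,dx .$$
Our results for the loss (4) are therefore also results about this spectrum.

### 3.2 A nonparametric estimate

Put
$$\alpha=\frac{d(2\gamma-d)}{4\gamma-d},\qquad \ell_*=(B^2L^d)^{1/(d+2)} .$$
Let $\mathcal N$ be a maximal subset of $\mathcal C_B$ with pairwise distances at least $c_*\ell_*^{-\alpha/2}$. The Appendix specifies the constant $c_*$ and shows that $\mathcal N$ is finite. Define
$$\hat C=\arg\min_{C'\in\mathcal N}\ \sum_{x,y}\{Z(x)Z(y)-C'(x,y)\}^2, \tag{5}$$
where the sum is over pairs of sites. This estimate is always a valid covariance. Estimation over a finite net is a standard device (see Yang and Barron, 1999); what has to be found is the size of the net.

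### 3.3 Shrinking asymptotics for the minimax risk

**Theorem 1**

*Let $B\ge1$, $L\ge B^{2+2/d}$ and $\Delta\le1$. Then*
$$\ell_*^{-\alpha}+\Delta^2/B^2\ \lesssim\ \mathcal R(\mathcal C_B)\ \lesssim\ \ell_*^{-\alpha}+\Delta^2 ,$$
*and the estimate (5) attains the upper bound. The lower bound $\ell_*^{-\alpha}$ remains valid when the grid is replaced by any finite set of sites.*

For fixed $B$ the two bounds agree up to a constant, and the risk tends to zero if and only if $L\to\infty$ and $\Delta\to0$. In the plane,
$$\ell_*=\sqrt{BL},\qquad \ell_*^{-\alpha}=(BL)^{-(\gamma-1)/(2\gamma-1)} .$$

The length $\ell_*$ has a simple interpretation. Divide $D$ into cells of side $\ell$, and place in each a smooth bump of arbitrary sign. The resulting function has $[a]_1\lesssim(L/\ell)^{d/2}/\ell$, and the right side equals $1/B$ at $\ell=\ell_*$. Thus $\ell_*$, which grows with the region, acts as an effective width of stationarity.

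### 3.4 Amplitudes of uniformly bounded variation

Fuentes' condition (9) does not by itself change the minimax rate, but a uniform version of it does. Let $\mathcal C_B^{\rm bv}$ be defined by A.1–A.3 together with $\sup_\omega[\phi(\omega)]_0\le M$.

**Theorem 2**

*Let $B\ge1$, $L\ge B^2$ and $\Delta\le1$. Then*
$$L^{-\alpha}+\Delta^2/B^2\ \lesssim\ \mathcal R(\mathcal C_B^{\rm bv})\ \lesssim\ L^{-\alpha}(\log2L)^{\alpha/d}+\Delta^2 .$$

The effective width is now $L$, up to a logarithm. In the plane this doubles the exponent.

## 4 Where consistency fails

Call an estimate *quadratic* if $\hat C(x,y)=Q_0(x,y)+\mathbf Z^TQ(x,y)\mathbf Z$. Here $\mathbf Z$ is the vector of observations, and $Q_0$ and $Q$ are nonrandom and measurable. Smoothed spatial periodograms and multitaper estimates with nonrandom windows, regarded as estimates of $S$, give quadratic estimates of $C$ by Fourier inversion.

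**Theorem 3**

*Let $B\ge1$ and $L\ge B^2$. For any finite set of sites:*

- *(i) Every quadratic estimate satisfies $\sup_{\mathcal C_B}E\|\hat C-C\|^2\gtrsim B^{-2}$.*
- *(ii) For each $x_0\in[1,L]^d$, every estimate of $\operatorname{var}Z(x_0)=\int f_{x_0}(\omega)d\omega$ has maximal mean squared error $\gtrsim B^{-4}$ over $\mathcal C_B$.*
- *(iii) If A.3 is replaced by its consequence $|\nabla_x\phi_x(\omega)|\le1/B$, the minimax risk (4) is $\gtrsim B^{-2\alpha}$.*

These bounds do not depend on $L$ or on the sites. We have not optimized the powers of $B$. Part (iii) shows that slow variation alone does not give Theorem 1: the Fourier form of Priestley's definition is essential.

## 5 Application to design and testing

Take $d=2$, fix $B$, and suppose that $N$ sites are available, so that $L=\Delta\sqrt N$. Among the grids covered by Theorem 1, the smallest minimax risk as $N\to\infty$ has exact order
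$$N^{-(\gamma-1)/(5\gamma-3)} .$$
It is attained by taking $\Delta^2$ of that order. For $\gamma=3$, the best spacing is of order $N^{-1/12}$ and the risk is of order $N^{-1/6}$. Most additional sites should therefore be spent on enlarging the region.

Fuentes (n.d., 2005) tests stationarity, isotropy and uniform modulation. Each hypothesis defines a subset $\mathcal H_0$ of $\mathcal C_B$. Reject it when the distance from the estimate (5) to $\mathcal H_0$ exceeds $t/2$, and consider alternatives in $\mathcal C_B$ at distance at least $t$ from $\mathcal H_0$. Under the conditions of Theorem 1, Markov's inequality bounds both error probabilities by a constant times $(\ell_*^{-\alpha}+\Delta^2)/t^2$. This gives uniformly consistent tests against separated alternatives at fixed width. We do not claim that this separation rate is optimal.

## 6 Conclusions and final remarks

Under A.1–A.3, the framework of fixed width and shrinking asymptotics supports consistent estimation of a Gaussian covariance, and Theorem 1 gives the best rate. The characteristic width turns out to be a global restriction on the process, much stronger than its usual local interpretation.

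The estimate (5) requires the constants of the class and an exhaustive search. We do not know whether a fast algorithm attains its rate. The dependence of the aliasing term on $B$ is not determined here. Finally, as in the original definition, we assume no smoothness of the amplitudes in frequency. The amplitudes in Proposition 1 are only measurable in $\omega$, and imposing smoothness could change the rate.

## Appendix: Proofs

We use the following standard facts.

**F.1** For a subset $A$ of a real Hilbert space, let $w(A)$ be its Gaussian width. This is the supremum of $E\max_{a\in A'}X(a)$ over finite $A'\subset A$, where $X$ is the isonormal process. A $c$-Lipschitz map multiplies the width by at most $c$ (Sudakov–Fernique). If $A$ contains $m$ points at pairwise distances at least $\varepsilon$, then $\varepsilon\sqrt{\log m}\lesssim w(A)$ (Sudakov). See Vershynin (2018, Chapter 7).

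**F.2** For a centered Gaussian vector, $P(|X_j|\le c_j\text{ for all }j)\ge\prod_jP(|X_j|\le c_j)$ (Šidák, 1967).

**F.3** If a trigonometric polynomial has frequencies at most $\lambda$ in some variable, differentiation in that variable multiplies its supremum norm by at most $\lambda$ (Bernstein). Consequently, a polynomial in $2d$ variables with degrees at most $n_1,\dots,n_{2d}\ge1$ is bounded by twice its maximum modulus on a fixed grid of $O(\prod n_j)$ points.

**F.4** If $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $K$, every rule for identifying the true one has maximal error probability at least $1-(K+\log2)/\log m$ (Fano; see Tsybakov, 2009, Chapter 2).

Given $\ell\ge1$, we always put $R=\ell^{d/(4\gamma-d)}$ and $\varepsilon^2=\ell^{-\alpha}$. Then
$$1\le R\le\ell,\qquad \varepsilon^2=R^{d-2\gamma}=(R/\ell)^{d/2}. \tag{6}$$

### Proof of Proposition 1:

Let $d\mu=h\,d\omega$, and partition $\mathbb R^d$ into cubes of diameter $\eta'$. Each cube $Q$, with the measure $\mu$, is an atomless standard measure space. It is therefore isomorphic modulo null sets to $Q\times[0,1]$ with the product measure. Hence there is a measurable map $\omega\mapsto(T\omega,t(\omega))$ that carries $\mu$ to $\mu\otimes\mathrm{Leb}$ and keeps $T\omega$ in the cube of $\omega$. The operator $UF=F\circ T$ is an isometry of $L^2(\mu)$.

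For each $\omega$, cut consecutive intervals from $[0,1]$, two of length $p_\nu(\omega)/\{2h(\omega)\}$ for each $\nu$. Let $a(x;\omega,t)$ equal $a_\nu(x)$ for $t$ in the first interval of the pair, $-a_\nu(x)$ for $t$ in the second, and $0$ on the remainder of $[0,1]$. Put
$$e_x(\omega)=e^{ix^T\omega},\qquad b_x(\omega)=a(x;T\omega,t(\omega))\,e_x(T\omega).$$
Since $a$ integrates to zero in $t$, the function $b_x$ is orthogonal to the range of $U$. Also $\langle e_x,e_y\rangle+\langle b_x,b_y\rangle=C(x,y)$.

We now use the Möbius transform of an isometry (see Sz.-Nagy and Foias, 1970). Define
$$g_x=(I-\tfrac45U)^{-1}\{(U-\tfrac45I)e_x+\tfrac35b_x\},\qquad\text{so that}\qquad g_x+\tfrac45e_x=U(\tfrac45g_x+e_x)+\tfrac35b_x .$$
Take the inner product of the last identity at $x$ with the same identity at $y$. The mixed terms cancel, leaving
$$\langle g_x,g_y\rangle=\langle e_x,e_y\rangle+\langle b_x,b_y\rangle=C(x,y).$$
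Thus (1) holds with $\phi_x=g_x/e_x$. The Neumann series gives
$$\phi_x(\omega)=-\tfrac45+\sum_{j\ge1}(\tfrac45)^{j-1}\Big\{\tfrac9{25}+\tfrac35\,a\big(x;T^j\omega,t(T^{j-1}\omega)\big)\Big\}\,e_x(T^j\omega-\omega).$$
Because $\sum_{j\ge1}(4/5)^{j-1}=5$, we get $\phi_0=1$, $|\phi|\le13/5+3/20$, and the first bound in (3). Since $|T^j\omega-\omega|\le\eta'$, the other two bounds hold once $\eta'(9/5+3\max[a_\nu]_0)\le\eta$.

Under the normalized restriction of $\mu$ to a cube, the variables $t(T^j\omega)$, $j\ge0$, are independent and uniform. So the points $T^j\omega$ are distinct for almost every $\omega$. On the exceptional null set we put $\phi=1$.

An atom at $\theta$ of the measure of $a_\nu$ is the mean value of $a_\nu(x)e^{-ix^T\theta}$, and so has modulus at most $1/20$. The terms containing $a$ therefore contribute at most $3/20$ to any atom of $H_\omega$. The atom at the origin has modulus at least $4/5-3/20=0.65$, and every other atom has modulus at most $9/25+3/20=0.51$. ∎

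### Proof of the upper bounds in Theorems 1 and 2:

Let $\mathcal A$ be the set of functions with $\sup|a|\le M$ and $[a]_1\le1/B$. For Theorem 2 we also require $[a]_0\le M$. Regard $\mathcal A$ as a subset of $L^2(D,L^{-d}dx)$, viewed as a real Hilbert space. Take $\ell=\ell_*$ for Theorem 1 and $\ell=L(\log2L)^{-1/d}$ for Theorem 2. In both cases $\ell\ge1$ and $L\ge B$.

*Step 1: $w(\mathcal A)\lesssim(L/\ell)^{d/2}$.* Fix a smooth function $\chi$ supported in $(-\pi,\pi)^d$ and equal to $1$ on $[0,1]^d$. Let $c_j$, $j\in\mathbb Z^d$, be the Fourier coefficients of $\chi(y)a(Ly)$ on $[-\pi,\pi]^d$. We claim that
$$\sum|c_j|^2\lesssim1,\qquad \sum|c_j|\lesssim[a]_0,\qquad \sum|j||c_j|\lesssim L/B. \tag{7}$$
The first bound follows from Parseval's identity. The second holds because $\chi(y)e^{iy^Tv}$ has coefficients $\hat\chi(j-v)$, where $\hat\chi$ is a Schwartz function. For the third, write
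$$a(Ly)=a(0)+\int(e^{iLy^T\theta}-1)\,dH(\theta)$$
and use $\sum_j|j||\hat\chi(j-v)-\hat\chi(j)|\lesssim|v|$. This inequality follows from the mean value theorem when $|v|\le1$, and from $|j|\le|j-v|+|v|$ when $|v|>1$.

By Parseval's identity, the map $(c_j)\mapsto a|_D$ is Lipschitz on $\ell_2$. Let the $g_j$ have independent standard normal real and imaginary parts. By F.1, $w(\mathcal A)\lesssim E\sup_a\sum|g_j||c_j|$. For $t\ge0$ and $K\ge1$,
$$|g_j|\le t+|j|/K+(|g_j|-t-|j|/K)_+ .$$
Moreover $E(|g_j|-v)_+^2\le2e^{-v^2/2}$ for $v\ge0$. The Cauchy–Schwarz inequality and (7) give
$$w(\mathcal A)\lesssim t\sup_{\mathcal A}[a]_0+\frac{L}{BK}+e^{-t^2/4}K^{d/2},$$
where the first term is absent if $t=0$. For Theorem 1 take $t=0$ and $K=L/\ell_*$, so that $L/B=K^{1+d/2}$. For Theorem 2 take $K=L$ and $t^2=2d\log L$.

*Step 2: the size of the net.* Let $C^R=C\,1_{\{|x-y|\le R\}}$. By A.2 and (6), $\|C-C^R\|\le c\varepsilon$ for a constant $c$. Set $c_*=2c+1$. For $a\in\mathcal A$ let
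$$F_{a,\omega}(x,y)=\mathrm{Re}\{e^{i(x-y)^T\omega}a(x)\overline{a(y)}\}\,1_{\{|x-y|\le R\}} .$$
As $|a|\le M$, the map $a\mapsto F_{a,\omega}$ has Lipschitz constant $\lesssim R^{d/2}$. By F.1, its image has width $\lesssim(RL/\ell)^{d/2}$ for each $\omega$. The image contains $0$.

Let $C_1,\dots,C_m$ belong to the class and have pairwise distances at least $c_*\varepsilon$. Write $\phi^1,\dots,\phi^m$ for their amplitudes. The truncations $C_j^R$ have pairwise distances at least $\varepsilon$. Let $g$ be a standard Gaussian vector in their linear span. By (1) and A.1,
$$\max_j\langle g,C_j^R\rangle\le\int\max\Big\{0,\max_j\langle g,F_{\phi^j(\omega),\omega}\rangle\Big\}\,M(1+|\omega|)^{-\tau}d\omega .$$
Orthogonal projection on the span is 1-Lipschitz, so the right side has expectation $\lesssim(RL/\ell)^{d/2}$. Sudakov's inequality and (6) yield
$$\log m\lesssim(RL/\ell)^d\varepsilon^{-2}=L^d\varepsilon^2 .$$
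A maximal $c_*\varepsilon$-separated subset $\mathcal N$ of the class is therefore finite, with $\log|\mathcal N|\lesssim L^d\varepsilon^2$. Every $C$ in the class is within $c_*\varepsilon$ of some $C^*\in\mathcal N$. Define $\hat C$ by (5) with this set.

*Step 3: the risk.* Let $\|F\|_\Delta^2=L^{-d}\Delta^{2d}\sum_{x,y}F(x,y)^2$, summed over pairs of sites, with inner product $\langle\cdot,\cdot\rangle_\Delta$. Let $F$ be a difference of two members of the class. By A.2, it differs from its piecewise constant interpolant by $\lesssim\Delta(1+|x-y|)^{-\gamma}$. Hence
$$\big|\,\|F\|-\|F\|_\Delta\big|\lesssim\Delta. \tag{8}$$
Also by A.2, the matrices $\{\Delta^dC(x,y)\}$ have absolute row sums, and thus operator norms, bounded by a constant $\Lambda$.

Put $\Xi(x,y)=Z(x)Z(y)-C(x,y)$. After diagonalization, $L^d\langle\Xi,F\rangle_\Delta$ has the law of $\sum\lambda_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal and
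$$|\lambda_j|\le2\Lambda^2,\qquad\sum\lambda_j^2\le\Lambda^2L^d\|F\|_\Delta^2 .$$
For $|v|\le1/4$ we have $\log Ee^{v(\xi^2-1)}\le2v^2$. With $t=1/(16\Lambda^2)$ it follows that
$$E\exp\big[tL^d\{\langle\Xi,F\rangle_\Delta-\|F\|_\Delta^2/8\}\big]\le1 .$$
Let $V$ be the maximum of the expression in braces over $F\in\mathcal N-C^*$. Jensen's inequality gives $EV\le\log|\mathcal N|/(tL^d)\lesssim\varepsilon^2$. By (5),
$$\begin{aligned}
\|\hat C-C\|_\Delta^2&\le\|C^*-C\|_\Delta^2+2\langle\Xi,\hat C-C^*\rangle_\Delta\\
&\le\|C^*-C\|_\Delta^2+\tfrac14\|\hat C-C^*\|_\Delta^2+2V\\
&\le\tfrac32\|C^*-C\|_\Delta^2+\tfrac12\|\hat C-C\|_\Delta^2+2V .
\end{aligned}$$
Rearranging and applying (8) twice gives $E\|\hat C-C\|^2\lesssim\varepsilon^2+\Delta^2$. ∎

### Two lemmas for the lower bounds:

Let $s=\lceil\tau\rceil$ and $h_0(\omega)=c_0(1+|\omega|^2)^{-s}$. From now on $C_0$ is the corresponding Matérn covariance. It is positive and continuously differentiable, and it decays exponentially together with its gradient. Choose the constant $c_0$ so that $h_0$ satisfies A.1 and $|C_0(u)|+|\nabla C_0(u)|\le(1+|u|)^{-\gamma}/10$.

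For a finite set of distinct sites $x_j$, let $\Sigma_0$ be the covariance matrix under $C_0$, and let $\mathbf G$ be the matrix of values of a kernel $G$. Write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(2s)}$ for the $L^2$ Sobolev norm of order $2s$ on $\mathbb R^{2d}$.

**Lemma 1**

*Let $G$ be real, symmetric, smooth and compactly supported. Uniformly in the sites,*
$$\|\Sigma_0^{-1/2}\mathbf G\Sigma_0^{-1/2}\|_F\lesssim\|G\|_{(2s)} .$$
*If $\Sigma_1,\Sigma_2\succeq\Sigma_0$ and $\Sigma_1-\Sigma_2=\mathbf G$, the Kullback–Leibler divergence between $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ is $\lesssim\|G\|_{(2s)}^2$.*

*Proof.* The functions $u_j(\omega)=\sum_l(\Sigma_0^{-1/2})_{jl}\,e^{ix_l^T\omega}$ are orthonormal in $L^2(h_0)$. Write $G(x,y)=\iint e^{ix^T\omega+iy^T\omega'}\hat G(\omega,\omega')\,d\omega\,d\omega'$. The $(j,l)$ entry of $\Sigma_0^{-1/2}\mathbf G\Sigma_0^{-1/2}$ is then $\iint u_j(\omega)u_l(\omega')\hat G\,d\omega\,d\omega'$. By Bessel's inequality in $L^2(h_0\otimes h_0)$, the sum of the squared entries is at most
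$$\iint\frac{|\hat G(\omega,\omega')|^2}{h_0(\omega)h_0(\omega')}\,d\omega\,d\omega'\lesssim\|G\|_{(2s)}^2 .$$
The divergences in the two directions add up to $\frac12\operatorname{tr}(\Sigma_1^{-1}\mathbf G\Sigma_2^{-1}\mathbf G)$. Since $\Sigma_1^{-1},\Sigma_2^{-1}\preceq\Sigma_0^{-1}$, this is at most $\frac12\operatorname{tr}(\Sigma_0^{-1}\mathbf G\Sigma_0^{-1}\mathbf G)$. ∎

**Lemma 2**

*There is a constant $\delta_0>0$ with the following property. For $1\le\ell\le L$ and $0<\delta\le\delta_0$, there is a finite family of covariances (2) that satisfy A.2 and the hypotheses of Proposition 1 with $h=h_0$, and whose weights obey*
$$[a_\nu]_0\lesssim\delta(L/\ell)^{d/2},\qquad [a_\nu]_1\lesssim\delta\{(L/\ell)^{d/2}\ell^{-1}+\ell^{-1/2}\},\qquad |\nabla a_\nu|\lesssim\delta\ell^{-1/2}. \tag{9}$$
*For any finite set of sites, the minimax risk over this family is $\gtrsim\delta^4\ell^{-\alpha}$.*

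*Proof.* Fix the following objects, which depend only on $d$:

- a smooth function $\psi$ with values in $[0,1]$, supported in $[1/8,7/8]^d$ and equal to $1$ on $[1/4,3/4]^d$;
- a smooth real stationary covariance $k$, supported in $(-1/4,1/4)^d$, with $k(0)=1$ and spectral density $p$;
- an integer $q\ge4\pi d$ such that $k\ge1/2$ on $[0,1/q]^d$;
- a smooth compactly supported function $\zeta\ge0$, equal to $1$ on $[0,q]^d$.

*Step 1: the stationary components.* For $j\in\mathbb Z^d$ let
$$k_j(u)=c_1R^{-d}\zeta(j/R)\,k(u/R)\cos(2\pi j^Tu/R).$$
Only $O(R^d)$ of these are nonzero. Their spectral densities are
$$\tfrac12c_1\zeta(j/R)\{p(R\omega-2\pi j)+p(R\omega+2\pi j)\}.$$
As $p$ is a Schwartz function, the sum of the densities is $\lesssim c_1$ everywhere. For $|\omega|$ above a constant it is $\lesssim c_1R^d(R|\omega|)^{-2s}\le c_1|\omega|^{-2s}$. Fix the constant $c_1>0$ so that this sum, and also $c_1p$, is at most $h_0$.

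Let $\kappa=\sum_jk_j$ and $\tilde\zeta(v)=\int\zeta(t)e^{2\pi it^Tv}dt$. Poisson summation gives
$$\kappa(u)=c_1k(u/R)\,\mathrm{Re}\sum_{\nu\in\mathbb Z^d}\tilde\zeta(u-R\nu).$$
For $|u|_\infty\le R/4$ we have $|u-R\nu|_\infty\ge|u|_\infty+|\nu|_\infty/2$. Therefore
$$|\kappa(u)|+|\nabla\kappa(u)|\lesssim(1+|u|)^{-\gamma}. \tag{10}$$

*Step 2: a cube of covariances.* Let $P=(\ell/R)^{1/2}\ge1$. We use the indices
$$j\in J=q\{1,\dots,\lfloor R\rfloor\}^d,\qquad b\in\{1,\dots,\lfloor P\rfloor\}^d,\qquad l\in\{0,\dots,\lfloor L/\ell\rfloor-1\}^d .$$
By (6), there are $r\asymp P^d=\varepsilon^{-2}$ values of $b$, and $m\asymp(RPL/\ell)^d=L^d\varepsilon^2$ triples $(j,b,l)$. Put $\psi_l(x)=\psi(x/\ell-l)$ and $v_b(x)=\sin(8\pi b^Tx/\ell)$. For $t\in\mathbb R^m$ define
$$G_t(x,y)=\frac1r\sum_{j\in J}\sum_{b,l}t_{jbl}\,k_j(x-y)\{\psi_l(x)v_b(y)+v_b(x)\psi_l(y)\},$$
$$C_t(x,y)=C_0(x-y)+\delta^2\kappa(x-y)\Big\{\sum_l\psi_l(x)\psi_l(y)+\frac1r\sum_bv_b(x)v_b(y)\Big\}+\delta^2G_t(x,y).$$

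Suppose that $t\in[-1,1]^m$. For all $j$ with $k_j\ne0$, take random signs $\sigma_{jbl}$ with mean $t_{jbl}$ if $j\in J$ and mean $0$ otherwise. Put
$$a_{jb}=\delta\Big(\sum_l\sigma_{jbl}\psi_l+v_b\Big).$$
The supports of distinct $\psi_l$ are at least $\ell/4\ge R/4$ apart in the maximum norm. So $\psi_l(x)\psi_{l'}(y)k_j(x-y)=0$ for $l\ne l'$, and
$$C_t(x,y)=C_0(x-y)+E\sum_{j\in\mathbb Z^d}\sum_ba_{jb}(x)a_{jb}(y)\,k_j(x-y)/r .$$
The expectation is a finite convex combination. Hence $C_t$ has the form (2), with $\sum p_\nu\le h_0$. The weights vanish at the origin and are bounded by $2\delta$, which is at most $1/20$ if $\delta_0\le1/40$.

We check (9). The terms of $\sum_l\pm\psi(y-l)$ have disjoint supports, so this function has Sobolev norm of order $d+1$ at most a constant times $(L/\ell)^{d/2}$. By the Cauchy–Schwarz inequality, the same bound holds for its $[\cdot]_0$ and $[\cdot]_1$. Dilation by $\ell$ preserves $[\cdot]_0$ and divides $[\cdot]_1$ by $\ell$. Finally, $|\nabla\psi_l|\lesssim1/\ell$, $[v_b]_0=1$, and $|\nabla v_b|\le[v_b]_1\lesssim P/\ell\le\ell^{-1/2}$.

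*Step 3: separation.* Write $x=z+u/2$ and $y=z-u/2$, and consider the region
$$z\in\ell\,(l+[3/8,5/8]^d),\qquad u\in[0,R/q]^d .$$
There $\psi_l(x)=\psi_l(y)=1$, and
$$G_t=\frac{2c_1}{rR^d}\,k(u/R)\sum_b\sin\frac{8\pi b^Tz}{\ell}\,\cos\frac{4\pi b^Tu}{\ell}\sum_{j\in J}t_{jbl}\cos\frac{2\pi j^Tu}{R}.$$
Integrate $G_t^2$ first in $z$, where the sines are orthogonal. Next use $k(u/R)\ge1/2$ and $\cos(4\pi b^Tu/\ell)\ge1/2$. The latter holds because $0\le4\pi b^Tu/\ell\le PR/\ell\le1$. Then integrate in $u$, where the remaining cosines are orthogonal. Summing over $l$ gives
$$\|G_t\|^2\gtrsim L^{-d}r^{-2}(\ell/R)^d|t|^2\asymp L^{-d}|t|^2\qquad(t\in\mathbb R^m). \tag{11}$$

*Step 4: many parameters with small perturbations.* To secure A.2 we restrict the parameters, using F.2 in the manner of Gluskin (1989). Consider the trigonometric polynomials
$$T_l(u,y)=\sum_{j\in J}\sum_bt_{jbl}\cos(2\pi j^Tu/R)\,v_b(y).$$
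They have period $R/q$ and degree at most $R$ in each coordinate of $u$. They have period $\ell/4$ and degree at most $P$ in each coordinate of $y$. Take the grid of $O(R^dP^d)$ points given by F.3. Let $\Theta$ be the set of $t\in[-1,1]^m$ such that $|T_l|\le(RP)^{d/2}$ on this grid for all $l$.

The set $\Theta$ is an intersection of $O(m)$ symmetric slabs. Each has standard Gaussian measure at least $2/3$, since a value of $T_l$ is a linear functional of $t$ of norm at most $(RP)^{d/2}$. By F.2, $\Theta$ has Gaussian measure at least $e^{-cm}$ for a constant $c$.

A Euclidean ball of radius $c'\sqrt m$ has Gaussian measure at most $(2\pi)^{-m/2}$ times its volume, and so at most $(c'\sqrt e)^m$. For a small constant $c'$, a maximal $c'\sqrt m$-separated subset $\Theta_0$ of $\Theta$ therefore has at least $e^{2m}$ elements. Our family is $\{C_t:t\in\Theta_0\}$.

We have $G_t(x,y)=F(x,y)+F(y,x)$, where
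$$F(x,y)=c_1r^{-1}R^{-d}\,k\{(x-y)/R\}\sum_l\psi_l(x)\,T_l(x-y,y).$$
The frequencies of $T_l$ are bounded by a constant. For $t\in\Theta$, it follows from F.3 that $G_t$ and all its derivatives of order at most $2s$ are
$$\lesssim r^{-1}R^{-d}(RP)^{d/2}\asymp\varepsilon R^{-d/2}=R^{-\gamma}.$$
The support of $G_t$ lies in $\{|x-y|_\infty\le R/4\}$ and has volume $\lesssim L^dR^d$. Together with (10), this shows that $C_t$ satisfies A.2 if $\delta_0$ is small. It also shows that $\|G_t\|_{(2s)}^2\lesssim L^d\varepsilon^2\asymp m$.

*Step 5: the risk.* By (2), each $C_t$ dominates $C_0$ as a covariance. Lemma 1 bounds the pairwise divergences by a constant times $\delta^4m$, which is at most $m/4$ if $\delta_0$ is small. By F.4, every rule for identifying $t\in\Theta_0$ has maximal error probability at least $1-(m/4+\log2)/(2m)>1/2$.

By (11), distinct members of the family have squared distance $\gtrsim\delta^4L^{-d}m\asymp\delta^4\varepsilon^2$. Applying the error bound to the rule that selects the member nearest to $\hat C$ proves the lemma. ∎

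### Proof of the lower bounds in Theorems 1 and 2:

For Theorem 1 take $\ell=\ell_*$ in Lemma 2. The assumption on $L$ gives $B^2\le\ell_*\le L$, and $(L/\ell_*)^{d/2}/\ell_*=1/B$. So (9) gives $[a_\nu]_1\lesssim\delta/B$. For a small constant $\delta$, Proposition 1 with $\eta=1/(2B)$ places the family in $\mathcal C_B$.

For Theorem 2 take $\ell=L$. Then $[a_\nu]_0\lesssim\delta$ and $[a_\nu]_1\lesssim\delta/B$, so for small $\delta$ the family lies in $\mathcal C_B^{\rm bv}$. This proves the bounds $\ell_*^{-\alpha}$ and $L^{-\alpha}$.

For the aliasing term, let $\beta=\Delta/(2\pi B)$ and let $x_1$ denote the first coordinate of $x$. Put
$$\phi_x^\pm=1\pm\beta\sin(2\pi x_1/\Delta),\qquad C^\pm(x,y)=\phi_x^\pm\phi_y^\pm\,C_0(x-y).$$
We have $[\phi^\pm]_0\le2$ and $[\phi^\pm]_1=1/B$, and A.2 holds by the choice of $c_0$. Both covariances thus belong to $\mathcal C_B^{\rm bv}$. They coincide on the grid, while
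$$C^+-C^-=2\beta\,C_0(x-y)\{\sin(2\pi x_1/\Delta)+\sin(2\pi y_1/\Delta)\}.$$
The region $D$ contains at least $\lfloor L\rfloor^d$ disjoint cubes $Q$ of side $\Delta\lfloor1/\Delta\rfloor\in[1/2,1]$. On $Q\times Q$, the factor $C_0$ is bounded below and the expression in braces has mean square $1$. Hence $\|C^+-C^-\|^2\gtrsim\beta^2$. The observations have the same law in both cases, so every estimate has risk at least $\|C^+-C^-\|^2/4$ in one of them. ∎

### Proof of Theorem 3:

*Proof of part (i):* Here let $v_b(x)=\sin(8\pi b^Tx/L)$, with $b\in\{1,\dots,\lfloor L\rfloor\}^d$. Put
$$a_b^\pm(x)=\delta\{\psi(x/L)\pm v_b(x)/B\},\qquad C_b^\pm(x,y)=C_0(x-y)+c_1a_b^\pm(x)a_b^\pm(y)k(x-y).$$
Since $[a_b^\pm]_1\lesssim\delta/B$ and $k$ has compact support, Proposition 1 places these covariances in $\mathcal C_B$ for a small constant $\delta$. We have $C_b^+-C_b^-=2c_1\delta^2B^{-1}G_b$, where
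$$G_b(x,y)=k(x-y)\{\psi(x/L)v_b(y)+v_b(x)\psi(y/L)\}.$$
Integrating over $z\in L[3/8,5/8]^d$ and $u\in[0,1/q]^d$, as in Step 3 of Lemma 2, gives $\|G_b\|\gtrsim1$. The $v_b$ have period $L/4$ and bounded frequencies, so Parseval's identity and Leibniz' rule give $\|\sum t_bG_b\|_{(2s)}^2\lesssim L^d|t|^2$.

Let a quadratic estimate have maximal risk $\rho^2<\infty$. We may take $Q$ symmetric. Put $F_b(x,y)=\operatorname{tr}\{Q(x,y)\mathbf G_b\}$. The biases at $C_b^+$ and $C_b^-$ have norms at most $\rho$. Subtracting them gives
$$\|F_b-G_b\|\lesssim B\rho .$$
By Lemma 1 and the Cauchy–Schwarz inequality, for all $t$,
$$\Big|\sum_bt_bF_b(x,y)\Big|^2\lesssim L^d|t|^2\,\|\Sigma_0^{1/2}Q(x,y)\Sigma_0^{1/2}\|_F^2=\tfrac12L^d|t|^2\operatorname{var}_{C_0}\hat C(x,y).$$
Take the supremum over unit vectors $t$ and integrate over $D\times D$. As $C_0\in\mathcal C_B$, we get $\sum_b\|F_b\|^2\lesssim L^d\rho^2$. Some $b$ therefore has $\|F_b\|\lesssim\rho$. For this $b$, $1\lesssim\|G_b\|\lesssim B\rho$.

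*Proof of part (ii):* Let $a(x)=\delta B^{-1}k(x-x_0)$, which vanishes at the origin. Compare $C_0(x-y)$ with $C_0(x-y)+c_1a(x)a(y)k(x-y)$. For a small constant $\delta$, both belong to $\mathcal C_B$ by Proposition 1, and their divergence is at most $1/2$ by Lemma 1. By Pinsker's inequality, every test between them has maximal error probability at least $1/4$. Their variances at $x_0$ differ by $c_1\delta^2B^{-2}$, which gives the bound.

*Proof of part (iii):* Apply Lemma 2 with $\ell=B^2$. For a small constant $\delta$ and $\eta=1/(2B)$, the bounds (9) and (3) give $|\nabla_x\phi|\le1/B$. The risk over the family is $\gtrsim B^{-2\alpha}$. ∎

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, **39**, 930–945.

Battaglia, F. (1979). Some extensions in the evolutionary spectral analysis of a stochastic process. *Boll. Un. Mat. Ital. B*, **16**, 1154–1166.

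Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.*, **25**, 1–37.

Dahlhaus, R. (2012). Locally stationary processes. In *Handbook of Statistics 30*, Elsevier. arXiv:1109.4174.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Fuentes, M. (2001). A high frequency kriging approach for non-stationary environmental processes. *Environmetrics*, **12**, 469–483.

Fuentes, M. (2005). A formal test for nonstationarity of spatial stochastic processes. *J. Multivariate Anal.*, **96**, 30–54.

Fuentes, M. (n.d.). Modeling and prediction of nonstationary spatial processes. Manuscript, North Carolina State University.

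Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, **64**, 85–96.

Guillaumin, A. P., Sykulski, A. M., Olhede, S. C., Early, J. J. and Lilly, J. M. (2017). Analysis of nonstationary modulated time series with applications to oceanographic surface flow measurements. arXiv:1605.09107.

Hindberg, H. and Olhede, S. C. (2008). Estimation of ambiguity functions with limited spread. arXiv:0804.1038.

Lii, K.-S. and Rosenblatt, M. (2002). Spectral analysis for harmonizable processes. *Ann. Statist.*, **30**, 258–297.

Ma, S. and Yang, Y. (2026). Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020.

Martin, W. and Flandrin, P. (1985). Wigner–Ville spectral analysis of nonstationary processes. *IEEE Trans. Acoust. Speech Signal Process.*, **33**, 1461–1470.

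Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.*, **25**, 38–76.

Olhede, S. C. (2011). Ambiguity sparse processes. arXiv:1103.3932.

Priestley, M. B. (1965). Evolutionary spectra and non-stationary processes. *J. Roy. Statist. Soc. B*, **27**, 204–237.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, **62**, 626–633.

Siegel, J. W. and Xu, J. (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

Sz.-Nagy, B. and Foias, C. (1970). *Harmonic Analysis of Operators on Hilbert Space.* North-Holland, Amsterdam.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

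Xiang, Y., Ding, J. and Tarokh, V. (2019). Estimation of the evolutionary spectra with application to stationarity test. *IEEE Trans. Signal Process.*, **67**. arXiv:1802.09053.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.
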